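\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{setspace}

\begin{document}
\onehalfspacing

\title{Short Paths to Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider house allocation problems with $n$ agents and strict preferences in which a popular matching exists. Kondratev and Nesterov proved that any matching can then be turned into a popular one by at most $(n^2-n+2)/2$ exchanges, each involving up to three agents and benefiting a majority of them. We give a short, self-contained proof of this theorem. A fixed popular matching splits the agents into two groups, and letting one group act before the other replaces the analysis of chains, reversals and Hall's condition by a count that rises with every exchange. The same proof shows that $2n-1$ exchanges suffice.
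\end{abstract}

\maketitle

\section{Introduction}

Suppose that houses have been allocated to agents, at most one to each, and that any group of up to three agents may rearrange its houses if most of its members gain. Can such small deals lead to a \textbf{popular matching}, one that loses no majority vote against another matching? Example~1 shows why the answer is not evident.

\medskip

\textbf{Example 1.} Agents $1,2,3,4$ rank houses $a,b,c,d$ as in Table~1, and they start from $\mu_0=(1a,2c,3d,4b)$.

{\singlespacing
\begin{center}
Table 1. Preferences, with $\mu_0$ underlined \\* \vskip 2mm
\begin{tabular}{|c|c|c|c|}
\hline
1 & 2 & 3 & 4 \\
\hline
\underline{a} & a & b & \underline{b} \\
c & \underline{c} & c & d \\
d & d & \underline{d} & c \\
b & b & a & a \\
\hline
\end{tabular}
\end{center}
}
\medskip

The matching $\nu=(1a,2c,3b,4d)$ is popular and differs from $\mu_0$ by a single swap. But agents 3 and 4 split evenly on this swap. Only agents 2 and 3 can gain at all, so every deal that wins a majority must move agents 1 and 2, who already have their houses from $\nu$. Thus we cannot simply bring the matching closer to $\nu$ at each step.

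\citet[Theorem~3]{KN19} proved that, when preferences are strict and a popular matching exists, some popular matching can nevertheless be reached from every starting point. For $n$ agents they need at most $(n^2-n+2)/2$ exchanges. Their proof follows an undesirable house as it is handed along a chain of agents. It distinguishes the ways in which the chain can meet itself, reverses the chain when it does, and applies Hall's theorem to exclude a further repetition.

We prove the same theorem without following any chain. Fix a popular matching $\nu$, and let $A$ be the set of agents to whom $\nu$ gives their top choice. We let the members of $A$ initiate exchanges first, and the others afterwards. The key fact is that no two members of $A$ have the same top choice. Hence, when one agent displaces another from their common top choice, at most one of the two belongs to $A$. This makes a simple score of the group $A$ rise with each exchange. Once $A$ is finished, the other agents can head straight for $\nu$. The argument gives the original bound for every $n$, and also the linear bound $2n-1$, which is smaller for $n\geq5$ (Theorem~2).

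After a short account of earlier work, section 2 sets up the model and section 3 recalls the characterization of popular matchings. Section 4 gives the algorithm and the main result, and section 5 concludes. The proofs are in the appendix and use no outside results.

\subsection{Background on paths to popular matchings}

Popularity goes back to \citet{G75}. For house allocation, \citet{AIKM07} characterized popular matchings and, for strict preferences, gave a linear-time algorithm that finds one or reports that none exists. \citet{AK10} showed that two majority improvements suffice to reach a popular matching when there is one, but each improvement may move arbitrarily many agents. \citet{K26} studies such paths among maximum matchings in the marriage problem.

The closest work is that of \citet{KN18,KN19}, who introduced the restriction to three agents.\footnote{Theorem numbers and comparisons refer to the arXiv text of February 2019. We know of no proof of their path theorem by other authors. Their results on minimal envy and most popular matchings are not treated here.} We keep their terminology. The three-way exchange below and the first part of our algorithm are theirs, and the same exchange underlies the characterization of \citet{AIKM07}.

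The analogous question for stable marriages was answered by \citet{RV90}. The idea of measuring progress by agreement with a fixed solution, which we use in the last part of the algorithm, appears in the work of \citet{DMX04} on roommates; see \citet{BN13} for a shorter proof of their result. What we add is the order in which the two groups act and the score that controls the first group.

\section{The Model}

A \textbf{problem} consists of a set $I$ of $n\geq1$ agents, a finite nonempty set $H$ of houses, and, for each agent $i$, a strict ranking $\succ_i$ of $H\cup\{\emptyset\}$. Here $\emptyset$ stands for having no house and is ranked last.\footnote{We do not need $|H|\geq n$. The proofs also cover short, nonempty preference lists, with unacceptable houses ranked below $\emptyset$. If such houses may not be assigned, the third agent in Observation~1 receives $\emptyset$ whenever he finds $\mu(i)$ unacceptable; the proofs are otherwise unchanged.} A \textbf{matching} is a map $\mu:I\to H\cup\{\emptyset\}$ that gives no house to two agents. If $\mu(i)=h\in H$, then $i$ \textbf{owns} $h$.

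A matching $\mu$ is \textbf{popular} if, for every matching $\mu'$, at least as many agents prefer $\mu$ to $\mu'$ as prefer $\mu'$ to $\mu$. A passage from $\mu$ to $\mu'$ is a \textbf{local popular exchange} if it changes the assignments of one, two or three agents and makes a strict majority of those agents better off.

The \textbf{first house} $FH(i)$ of agent $i$ is his top choice, and $FH$ denotes the set of all first houses. His \textbf{second house} $SH(i)$ is his best option in $(H\setminus FH)\cup\{\emptyset\}$. Thus everything that he prefers to $SH(i)$ lies in $FH$. We call a first house \textbf{properly owned} if it has an owner who ranks it first. We call agent $i$ \textbf{badly housed} if $SH(i)\succ_i\mu(i)$; such an agent may have no house at all.

All our exchanges have the following form.

\medskip

\noindent\textbf{Observation 1.} Let agent $i$ prefer house $h$ to $\mu(i)$. Give $h$ to $i$. If $h$ had an owner $j$, move $j$ to a house $g\succ_j h$. If $g$ was owned by a third agent $k$, give $\mu(i)$ to $k$. Provided that such a $g$ exists when it is needed, this is a local popular exchange.

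\medskip

Indeed, either $i$ alone moves and gains, or at most three agents move and both $i$ and $j$ gain. We describe the exchange by saying that \emph{$i$ takes $h$ and $j$ moves to $g$}. The letters $i,j,k$ always denote these roles, and statements about $j$ or $k$ apply only when that agent exists.

\section{Characterization of Popular Matchings}

The following characterization is known. The equivalence of (a) and (c) is due to \citet{AIKM07}, and that of (a) and (b) to \citet[Theorem~2]{KN19}. The appendix proves both in a few lines.

\medskip

\noindent\textbf{Theorem 1.} For a matching $\mu$ in a problem with strict preferences, the following are equivalent:
\begin{itemize}
\item[(a)] $\mu$ is popular;
\item[(b)] no local popular exchange starts from $\mu$;
\item[(c)] all first houses are properly owned, and no agent is badly housed.
\end{itemize}

\medskip

When all first houses are properly owned, an agent who does better than his second house must own his first house. Each agent is then in exactly one of three positions: he has his first house, he has his second house, or he is badly housed.

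\section{The Algorithm and Random Paths to Popular Matchings}

Fix a popular matching $\nu$. By Theorem~1 it splits the agents into two groups,
\[
A=\{i:\nu(i)=FH(i)\},\qquad B=\{i:\nu(i)=SH(i)\}.
\]
We have $|A|=|FH|$, and
\begin{equation}\tag{$*$}
\text{no two members of $A$ have the same first house.}
\end{equation}
Starting from any matching, run the following three parts in order.

\medskip

\noindent\emph{Part 1.} While some first house is not properly owned, the agent $i\in A$ who ranks it first takes it, and its owner $j$ moves to $FH(j)$.

\smallskip

\noindent\emph{Part 2.} While some $i\in A$ is badly housed, he takes $SH(i)$, and its owner $j$ moves to $FH(j)$.

\smallskip

\noindent\emph{Part 3.} While some $i\in B$ is badly housed, he takes $SH(i)=\nu(i)$, and its owner $j$ moves to $\nu(j)$. Whenever possible, choose $i$ so that $SH(i)$ is owned by a member of $A$.

\medskip

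To follow the progress of Part 2, define the \textbf{score} of a matching as
\[
S=|\{i\in A: i\text{ has his second house}\}|-|\{i\in A: i\text{ is badly housed}\}|.
\]
Note that a second house counts for more than a first house.

In Example~1 we have $A=\{1,3\}$. The second house is $c$ for agents $1,2,3$ and $d$ for agent~4. Part 1 has nothing to do. In Part 2, first agent 3 and then agent 1 takes $c$:
\[
(1a,2c,3d,4b)\ \longrightarrow\ (1d,2a,3c,4b)\ \longrightarrow\ (1c,2a,3b,4d).
\]
The scores are $-1,0,1$. The last matching is popular, although it is not $\nu$, and Part 3 is not needed.

We can now state the main result.

\medskip

\noindent\textbf{Theorem 2.} Consider a problem with $n$ agents and strict preferences that admits a popular matching. From every matching $\mu_0$ there is a sequence $\mu_0,\mu_1,\ldots,\mu_l$, each step of which is a local popular exchange, such that $\mu_l$ is popular and
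\[
l\leq\min\Big\{2n-1,\ \frac{n^2-n+2}{2}\Big\}.
\]

\medskip

The linear order cannot be improved. If $|H|\geq n$ and all houses are acceptable, a popular matching houses everyone, so at least $n/3$ exchanges are needed from the empty matching.

As in \citet{KN19}, convergence of a random market follows. Consider a time-homogeneous Markov chain on matchings in which every local popular exchange has positive probability and no other change is possible.

\medskip

\noindent\textbf{Corollary 1.} Under the assumptions of Theorem~2, from any starting point this chain almost surely reaches a popular matching and stays there.

\section{Conclusions}

Letting the two groups act in turn gives a shorter proof and a linear bound on the length of the path. The proof uses only the existence of $\nu$. To run the algorithm one must know $\nu$, which the procedure of \citet{KN19} does not require; it can be computed beforehand by the algorithm of \citet{AIKM07}.

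We have not determined the best constant in the linear bound. Nor does the existence of a short path settle the question, raised by Kondratev and Nesterov, of how fast the random market converges.

\bigskip

{\bf\large APPENDIX}

\medskip

\textsl{Proof of Theorem 1.} (a)$\Rightarrow$(b). A local popular exchange wins the overall vote, because the agents it does not move are indifferent.

(b)$\Rightarrow$(c). If some $FH(i)$ is not properly owned, let $h=FH(i)$. Otherwise, if some $i$ is badly housed, let $h=SH(i)$. In either case $i$ prefers $h$ to $\mu(i)$, and the owner $j$ of $h$ does not rank it first. So Observation~1 applies with $g=FH(j)$, contrary to (b).

(c)$\Rightarrow$(a). Suppose that $i$ prefers $\mu'$ to $\mu$. As $i$ is not badly housed in $\mu$, he prefers $\mu'(i)$ to $SH(i)$, so $\mu'(i)$ is a first house. Its owner in $\mu$ ranks it first and loses it, and therefore prefers $\mu$. Different agents $i$ lead to different owners, so $\mu$ gets at least as many votes as $\mu'$. \hfill$\blacksquare$

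\medskip

\textsl{Proof of Theorem 2.} We run the algorithm of section 4 and write $\mu$ for the current matching.

\smallskip

\emph{Part 1.} The house $h=FH(i)$ is not properly owned, so $h\succ_i\mu(i)$ and $FH(j)\succ_j h$, and Observation~1 applies. Only $h$, $FH(j)$ and $\mu(i)$ can change hands. The first two become properly owned, and the last was not properly owned before. Hence the number of properly owned houses rises. After at most $|A|$ exchanges all first houses are properly owned.

They remain so in Parts 2 and 3. There neither $\mu(i)$ nor $SH(i)$ is a first house, and if $j$ moves to a first house, it is $FH(j)$.

\smallskip

\emph{Part 2.} Observation~1 applies because $i$ is badly housed and $SH(i)\neq FH(j)$. A member of $A$ contributes $-1$ to the score $S$ if he is badly housed, $0$ if he has his first house, and $+1$ if he has his second house. The contribution of $i$ rises by 2. Agents $j$ and $k$ have the same first house, so by $(*)$ at most one of them is in $A$. That agent moves to or from his first house, so his contribution changes by 1. Hence \emph{every exchange raises $S$}.

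Exactly $n-|A|$ agents lack their first house. So at most $\min\{|A|,n-|A|\}\leq q$ members of $A$ have a nonzero contribution, where $q=\lfloor n/2\rfloor$. Just before an exchange one of these contributions is $-1$, and thus $-q\leq S\leq q-2$. Part 2 therefore makes at most $2q-1$ exchanges if $n\geq2$, and none if $n=1$. When it ends, no member of $A$ is badly housed.

\smallskip

\emph{Part 3.} Agent $j$ owns $\nu(i)$, which is neither a first house nor $\nu(j)$. Since $\nu(j)$ is his first or second house, he prefers it to $\nu(i)$, and Observation~1 applies.

We claim that $k\notin A$. If $j\in A$, then $k$ owns $\nu(j)=FH(j)$ and ranks it first, so the claim follows from $(*)$. If $j\in B$, then $j$ is badly housed and $k$ owns his second house $\nu(j)$. Were $k$ in $A$, agent $j$ would have had priority over $i$. This proves the claim.

Thus the only member of $A$ who can move is $j$, and he moves to his first house. No member of $A$ becomes badly housed. Moreover, none of $i,j,k$ had his assignment from $\nu$ before the exchange, and $i$ has it afterwards. So the number of members of $B$ on whom $\mu$ and $\nu$ agree rises, and Part 3 ends after at most $|B|$ exchanges. Now nobody is badly housed, and the matching is popular by Theorem~1.

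\smallskip

\emph{The length.} Parts 1 and 3 together make at most $n$ exchanges, and Part 2 makes at most $n-1$. So $l\leq2n-1$, which is at most $(n^2-n+2)/2$ unless $n\in\{2,3\}$. For these two values Part 2 makes at most one exchange. For $n=3$ this gives $l\leq4$, as required. For $n=2$, an exchange in Part 2 requires $|A|=|B|=1$. In that case Part 1 made no exchange, since it would have left the only member of $A$ in his first house. Hence $l\leq2$, as required. \hfill$\blacksquare$

\medskip

\textsl{Proof of Corollary 1.} By Theorem~1 the chain never leaves a popular matching. There are finitely many matchings, so every local popular exchange has probability at least some $\varepsilon>0$. By Theorem~2, from any state the chain is at a popular matching after $2n-1$ steps with probability at least $\varepsilon^{2n-1}$. The probability that it has not arrived after $t(2n-1)$ steps is thus at most $(1-\varepsilon^{2n-1})^t$, which tends to zero. \hfill$\blacksquare$

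\end{document}
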